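\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pures}{\mathcal{S}}
\newcommand{\term}{\mathcal{T}}
\newcommand{\forms}{\mathcal{L}}
\newcommand{\conv}{\mathcal{E}}
\newcommand{\eq}{x^{\ast}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title[Global convergence to strict equilibrium via hedging]
{Global convergence to strict equilibrium via hedging:\\ a sharp step-size threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With noisy payoff observations, the hedge algorithm is known to converge exponentially fast to a strict Nash equilibrium if it starts near one. We remove the need to start nearby in all finite games where every coarse correlated equilibrium gives positive probability to a profile from which better replies cannot cycle. These include games with a globally strict equilibrium, dominance solvable games, and ordinal potential games without ties. For any unbiased noise of bounded variance, convergence holds with high probability from large initial scores in almost every direction. If the noise has a large enough Gaussian component and the step-size is $\gamma_t=\gamma t^{-\beta}$ with $\beta\le1/2$, it holds almost surely from every initialization. For $\beta<1/2$, any Gaussian component suffices if the players update in turn. For $\beta>1/2$, almost sure convergence fails at every noise level in a three-player ordinal potential game. Whenever play converges to a strict equilibrium, the error is $\exp(-(a+o(1))\sum_{j\le t}\gamma_j)$, where $a$ is the smallest loss from a unilateral deviation.
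\end{abstract}

\maketitle

%======================================================================
\section{Introduction}

Suppose that the players of a finite game all run the hedge algorithm on noisy observations of their payoffs, and that they start far from equilibrium. In which games, and for which step-sizes, do they still settle on a strict Nash equilibrium? When they do, how fast is the convergence?

Cohen, H\'eliou and Mertikopoulos \cite{CHM16} gave two answers for step-sizes with $\sum_t\gamma_t^2<\infty=\sum_t\gamma_t$. Their local theorem gives convergence at the rate $\exp(-c\sum_{j\le t}\gamma_j)$, with high probability, if play starts near a strict equilibrium. Their global theorem allows any starting point, but the equilibrium must be \emph{globally strict}, and hence unique.

We obtain global results under a much weaker condition on the game, which permits several equilibria as well as better-reply cycles. Call an action profile \emph{terminating} if every sequence of better replies starting there is finite. It is enough for us that every coarse correlated equilibrium give positive probability to a terminating profile. In such games we prove three results.
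\begin{enumerate}
\item Under the noise and step-size assumptions of \cite{CHM16}, play need not start near an equilibrium. Large initial scores in almost any direction will do.
\item If the noise has a sufficiently large Gaussian component, play converges almost surely from \emph{every} initialization for $\gamma_t=\gamma t^{-\beta}$ with $\beta\le1/2$. This includes constant steps of any size and growing steps. The Gaussian component may be arbitrarily small if $\beta<1/2$ and the players update in turn, or if the step-size is a small constant.
\item The exponent $1/2$ is sharp. With square-summable steps, play can stay fully mixed forever, even in an ordinal potential game without ties.
\end{enumerate}
So square-summability, which serves in \cite{CHM16} to control the noise, is an obstacle to global convergence in this wider class.

\medskip\noindent\emph{Related work.}
The local theorem has been extended to more step-sizes, regularizers and feedback models \cite{CHM17,GVM21,LMBB25}, and to faces that are closed under better replies \cite{BM23}. Adding momentum gives the local rate $\exp(-\Theta(t^2))$ \cite{LGMB24}. Hirota \cite{Hir26} certifies explicit regions of attraction when payoffs are observed exactly. Global convergence is known for globally coherent sets \cite{MHC24} and for potential games with small or vanishing steps \cite{KPT09,HCM17}. D'Andrea, Gensbittel and Renault \cite{DGR24} prove it for every constant step-size in coordination games with zero payoffs off the diagonal. These results rest on a Lyapunov function or a supermartingale, which our condition does not supply. That noise pushes play towards pure strategies was shown in \cite{BNP21} for zero-sum games and in \cite{CLM25} for general games in continuous time. What better replies can reveal about regularized learning is studied in \cite{ALM26}.

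Several ideas in our proofs are borrowed. Continuous-time fictitious play moves along better replies \cite{MS97,Ber07} and has vanishing regret \cite{VZ13}. The continuous-time limit of hedge preserves volume in score space \cite{EA83,FVLMP20}, while its discretization does not \cite{CP19}. Counting crossings by their flux is standard for billiards, and comparing entropy production with a moment bound goes back to Nash \cite{Nas58}. The step specific to our setting is to show that the entropy lost by simultaneous updates is controlled by the $3/4$ power of the Fisher information.

\medskip\noindent\emph{Organization of the paper.}
Section~\ref{sec:prelims} introduces the class of games, and Section~\ref{sec:hedge} the algorithm and the feedback. The results are stated and then proved in Section~\ref{sec:results}. Section~\ref{sec:conclusion} lists what remains open, and Appendix~\ref{app} contains the supporting estimates.

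%======================================================================
\section{Preliminaries}
\label{sec:prelims}

There are $N$ players. Player $i$ has a finite set $\pures_i$ of at least two actions and a payoff function $u_i$ on $\pures=\prod_i\pures_i$, extended multilinearly to mixed profiles $x$. We write $x[A]$ for the probability of $A\subseteq\pures$ under $x$. The payoff vector of player $i$ is $v_i(x)=(u_i(a;x_{-i}))_{a\in\pures_i}$, and $v=(v_i)_i$ takes values in $\R^d$, where $d=\sum_i|\pures_i|$. Note that $v_i$ does not depend on $x_i$. The Euclidean norm is $|\cdot|$ and the $L^1$ norm is $\|\cdot\|$.

A \emph{deviation} at $s\in\pures$ is a pair $e=(i,a)$ with $a\in\pures_i\setminus\{s_i\}$. It leads to $s^e=(a;s_{-i})$ and has \emph{gain} $g_e=u_i(s^e)-u_i(s)$. The game has \emph{no ties} if no gain is zero. A pure profile $\eq$ is a \emph{strict equilibrium} if all its gains are negative, and we then put $a(\eq)=\min_e|g_e|$. As in \cite{CHM16}, it is \emph{globally strict} if $\langle v(x),x-\eq\rangle\le-c\|x-\eq\|$ for some $c>0$ and all $x$.

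Draw an arrow $s\to s^e$ whenever $g_e\ge0$. A profile is \emph{terminating} if no infinite path of arrows starts from it, and $\term$ is the set of such profiles. Arrows do not leave $\term$. No gain at a profile of $\term$ is zero, since a tie creates a cycle of length two. Hence every maximal path from $\term$ ends at a strict equilibrium after fewer than $|\pures|$ steps.

For a distribution $\mu$ on $\pures$, let
\[
\Reg_i(\mu)=\max_{a\in\pures_i}\sum_s\mu(s)\,[u_i(a;s_{-i})-u_i(s)].
\]
Then $\mu$ is a \emph{coarse correlated equilibrium} (CCE) if $\Reg_i(\mu)\le0$ for all $i$. We call it \emph{tight} if $\Reg_i(\mu)=0$ for all $i$; these distributions form the reduced Hannan set, see \cite{VZ13}. Let $\pures^\infty$ be the set of profiles that survive the iterated removal of actions strictly dominated by mixed strategies. Our condition on the game is
\begin{equation}
\tag{C}\label{C}
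\mu(\term)>0\quad\text{for every tight CCE $\mu$ with $\mu(\pures^\infty)=1$.}
\end{equation}
Once $\term$ and $\pures^\infty$ are known, it can be checked with $|\pures|$ linear programs, one for each choice of actions attaining the maxima above.

\begin{proposition}
\label{prop:class}
Condition \eqref{C} holds in games with a globally strict equilibrium, in games with $|\pures^\infty|=1$, and in ordinal potential games without ties.
\end{proposition}

The proof is in Appendix~\ref{app}. These three classes do not exhaust \eqref{C}. Give two players the actions $H,T,A,B$. On $\{H,T\}^2$ they play matching pennies with payoffs $\pm1$. The actions $H,T$ pay $0$ against $A,B$. The actions $A,B$ always pay $1/2$, except at $(A,A)$ and $(B,B)$, where they pay $1$. This game has two strict equilibria, a cycle, and no dominated action. Each player can secure $1/2$, while the total payoff outside $\{A,B\}^2$ is at most $1/2$. So every CCE gives positive probability to $\{A,B\}^2\subseteq\term$.

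%======================================================================
\section{Learning via hedging}
\label{sec:hedge}

At stage $t=1,2,\dots$, player $i$ holds a score vector $y_i(t)\in\R^{\pures_i}$ and uses the mixed strategy $x_i(t)=\Lambda_i(y_i(t))$, where $\Lambda_{ia}(y_i)=e^{y_{ia}}/\sum_{b}e^{y_{ib}}$. A profile $s(t)$ is drawn from $x(t)$, and the scores become
\begin{equation}
\tag{HEDGE}\label{hedge}
y_i(t+1)=y_i(t)+\gamma_t\hat v_i(t),\qquad \hat v_i(t)=v_i(s(t))+\xi_i(t).
\end{equation}
This is the pure payoff model of \cite{CHM16}, and we call it the \emph{simultaneous} protocol. That paper also asks what happens when players update at different times. In the \emph{sequential} protocol, they update in the order $1,\dots,N$ within each stage, and the update of player $i$ uses a fresh profile drawn from the current strategies
\[
x^i(t)=(x_1(t+1),\dots,x_{i-1}(t+1),x_i(t),\dots,x_N(t)).
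\]
In the simultaneous protocol we set $x^i(t)=x(t)$.

The step-sizes are positive and deterministic. With $\theta_t=\sum_{j\le t}\gamma_j$, we assume
\begin{equation}
\tag{S}\label{S}
\theta_t\to\infty,\qquad\sum_t(\gamma_t/\theta_t)^2<\infty.
\end{equation}
Since $\sum_t\gamma_t/\theta_t^2$ is always finite, this holds for every bounded sequence with a divergent sum, and so for all the step-sizes allowed under noise in \cite{CHM16}. It also holds for $\gamma t^{-\beta}$ with any $\beta\le1$.

Let $\F_t$ be the history of the process before stage $t$. As in \cite{CHM16}, the basic hypotheses on the noise are that, for some $\varsigma\ge1$,
\begin{align}
\E[\xi(t)\mid\F_t]&=0,\tag{H1}\label{H1}\\
\E[|\xi(t)|^2\mid\F_t]&\le\varsigma^2.\tag{H2}\label{H2}
\end{align}
These allow $\hat v(t)=v(x(t))$, in which case a fully mixed equilibrium is a fixed point. For convergence from every initialization we therefore need nondegenerate noise:
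\begin{equation}
\tag{H3}\label{H3}
\xi_i(t)=\sigma Z_i(t)+\zeta_i(t),\qquad\sigma>0.
\end{equation}
Here $Z_i(t)$ is standard Gaussian, and $\zeta_i(t)$ has any centered law that does not depend on $t$, with $\E|\zeta(t)|^2=\nu^2<\infty$. All the $Z_i(t)$ and $\zeta_i(t)$ are independent of each other and of the players' randomization. Under \eqref{H3} we take $\varsigma^2=1+d\sigma^2+\nu^2$. We consider the sequential protocol only under \eqref{H3}.

%======================================================================
\section{Analysis and results}
\label{sec:results}

\subsection{Statement of the results}

Let $\conv$ be the event that $x(t)$ converges to some strict equilibrium $\eq$ and
\begin{equation}
\label{eq:rate}
\|x(t)-\eq\|=\exp\bigl(-(a(\eq)+o(1))\,\theta_t\bigr).
\end{equation}
We begin with general noise.

\begin{theorem}
\label{thm:cone}
Let the game satisfy \eqref{C}. There is an open cone $O\subseteq\R^d$, which depends only on the game and whose complement has Lebesgue measure zero, with the following property. Suppose that the simultaneous protocol is run under \eqref{S}, \eqref{H1} and \eqref{H2} from $y(1)=\rho\bar y$, where $\bar y\in O$. Then $\P(\conv)\to1$ as $\rho\to\infty$.
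\end{theorem}

\begin{remark}
To use the local theorem of \cite{CHM16}, the players must first locate an equilibrium. Here each player may simply draw independent Gaussian initial scores of large variance.
\end{remark}

For large scores, hedge follows a piecewise linear flow. We show that this flow reaches a strict equilibrium from almost every point. To cover the remaining initializations, the noise has to move the process off the exceptional set. This is our main result.

\begin{theorem}
\label{thm:global}
Let the game satisfy \eqref{C}. There are constants $\sigma_0,\gamma_0>0$, depending only on the game, with the following property. Assume \eqref{H3}, and let $\gamma_t=\gamma t^{-\beta}$ with $\gamma>0$ and $-\infty<\beta\le1/2$. Then $\P(\conv)=1$ for every initialization in each of these cases:
\begin{enumerate}
\item[(a)] either protocol is used, $\sigma\ge\max\{\sigma_0,\nu\}$, and $\gamma\sigma\ge\sigma_0$ if $\beta=1/2$;
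\item[(b)] the protocol is sequential, $\beta<1/2$, and $\sigma>0$ is arbitrary;
\item[(c)] the protocol is simultaneous, $\beta=0$, $\gamma\le\gamma_0/\varsigma^2$, and $\sigma>0$ is arbitrary.
\end{enumerate}
\end{theorem}

\begin{corollary}
In all these cases, there is almost surely a strict equilibrium $\eq$ with
\[
\log\|x(t)-\eq\|\sim-\frac{a(\eq)\gamma}{1-\beta}\,t^{1-\beta}.
\]
\end{corollary}

\begin{remark}
The rate is geometric for $\beta=0$. For $\beta<-1$ it is asymptotically faster than the local rate obtained with momentum in \cite{LGMB24}. It does not depend on $\sigma$, so players whose observations are not noisy enough for (a) can add Gaussian noise of their own without changing it.
\end{remark}

The idea of the proof is that the noise keeps producing entropy in the law of the scores, whereas this entropy can only grow logarithmically. The law must therefore be very flat most of the time. Flatness makes near-ties between scores rare, and this has two consequences. First, regret is small even for large steps, so \eqref{C} forces visits to $\term$. Second, after such a visit the players have a good chance of switching one at a time, and thus of following arrows to a strict equilibrium.

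The argument needs $\sum_{j\le t}\gamma_j^2$ to grow at least like $\log t$. The resulting restriction on $\beta$ cannot be removed.

\begin{theorem}
\label{thm:sharp}
Consider the three-player game with actions $s_i=\pm1$ and payoffs
\[
u_1=s_1s_2(2s_3+1),\qquad u_2=s_1s_2(2s_3-1),\qquad u_3=s_1s_2s_3 .
\]
It has no ties and has the ordinal potential $s_1s_2s_3$, so it satisfies \eqref{C}. Assume \eqref{H3} with any $\sigma>0$, and let $\sum_t\gamma_t^2<\infty$. Then, in either protocol and from every initialization, there is a positive probability that $x_{ia}(t)>1/3$ for all $i,a$ and all large $t$.
\end{theorem}

\begin{remark}
In particular, the global theorem of \cite{CHM16} does not extend to \eqref{C} with its own step-sizes. That theorem allows both degenerate noise and every initialization, so it is not a special case of ours.
\end{remark}

\subsection{Proofs}

Let $L=1+2\sum_i\max_s|v_i(s)|$, and let $g\in(0,1]$ be a lower bound for all nonzero $|g_e|$. The \emph{gap} of a deviation $e=(i,a)$ at $s$ is the linear form $z_e(y)=y_{is_i}-y_{ia}$. We say that $s$ \emph{leads} at $y$ if all its gaps are positive. Since $v_i$ does not depend on $s_i$,
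\begin{equation}
\label{eq:normal}
z_e(v(s))=z_e(v(s^e))=-g_e .
\end{equation}
If $g_e>0$, let $\pi_e(y)=y+z_e(y)v(s)/g_e$ be the projection onto $\{z_e=0\}$ along $v(s)$. When the process is followed from a stage $t$, we write $\lambda_k=\sum_{j=t}^{k-1}\gamma_j$, and we measure its fluctuations at a scale $M>0$ by
\[
\Xi(t,M)=\frac1M+\sum_{k\ge t}\frac{\varsigma^2\gamma_k^2}{(M+\lambda_k)^2}.
\]
By Proposition~\ref{prop:rate}, convergence to a strict equilibrium implies \eqref{eq:rate} almost surely, so only convergence has to be proved.

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
\emph{Step 1: the limiting flow.}
Start from a point $\bar y$ at which some profile leads. Move with velocity $v(s)$, where $s$ is the current leader, until a gap of $s$ vanishes. If exactly one gap $z_e$ vanishes, then $g_e>0$, and by \eqref{eq:normal} the motion continues with the leader $s^e$. We call this a \emph{switch}. If several gaps vanish together, the path stops.

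We claim that almost every path never stops and has finitely many switches in bounded time. By \eqref{eq:normal}, the fields $v(s)$ and $v(s^e)$ have the same nonzero flux through $\{z_e=0\}$. Moving along a constant field from one transversal hyperplane to another preserves flux. Now prescribe the first $k$ gaps that vanish, and send $\bar y$ to the time and place at which the last of them vanishes. By induction on $k$, this map is the restriction of a linear bijection from $\R^d$ onto the product of $\R$ and a hyperplane, and it carries volume to the product of length and flux. The points of the hyperplane where a second gap vanishes have zero flux. There are countably many prescriptions, so almost every path never stops.

At a switch, the outgoing action is the worse of the two tied actions. So the time and place of a switch determine the whole earlier path, and the images of these maps, restricted to switches, are disjoint over all $k$ and all prescriptions. Integrate the number of switches before time $r$ over $|\bar y|\le r$. The result is at most $rL$ times the area of the hyperplanes $\{y_{ia}=y_{ib}\}$ in the ball of radius $r+Lr$. This is finite, which proves the claim.

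\emph{Step 2: the flow reaches a strict equilibrium.}
Take a path as in the claim, and let $\mu_\tau$ be the distribution of its leaders over $[0,\tau]$. Along the path, $y_{ia}$ has derivative $u_i(a;s_{-i})$ and $\max_ay_{ia}$ has derivative $u_i(s)$. Hence $\Reg_i(\mu_\tau)=O(1/\tau)$. Suppose that an action $a$ is removed in some round of elimination because it is dominated by $p$, and that the actions removed earlier eventually stop leading. Then $y_{ia}-\langle p,y_i\rangle\to-\infty$, so $a$ stops leading too. Thus every limit point of $\mu_\tau$ is a tight CCE supported on $\pures^\infty$.

By \eqref{C}, some leader lies in $\term$. Switches follow arrows, so the path has finitely many switches. Its last leader lies in $\term$ and has no positive gain, so it is a strict equilibrium.

Let $O$ be the set of $\bar y$ whose path reaches, after finitely many switches, a leader that is a strict equilibrium. We have shown that $O$ has full measure. Each sequence of switches is described by finitely many strict homogeneous linear inequalities, so $O$ is an open cone.

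\emph{Step 3: hedge follows the flow.}
We show that each $\bar y\in O$ has a neighborhood $U$ such that $\P(\conv\mid\F_t)\to1$ as $\Xi(t,\rho)\to0$, uniformly over $y(t)\in\rho U$. The proof is by induction on the number of switches. We use the bounds $\Xi(t,c\rho)\le c^{-2}\Xi(t,\rho)$ for $c\le1$, and $\Xi(n,\rho)\le(1+\lambda_n/\rho)^2\,\Xi(t,\rho)$ for $n\ge t$.

If there is no switch, apply Proposition~\ref{prop:track}(i) with $M=c\rho$ for a small $c$. Otherwise, let the first switch be from $s$ to $s^e$, at $w=\pi_e(\bar y)$. For some $r>0$, all points within distance $r$ of $w$ at which $s^e$ leads belong to $O$ and have one switch fewer. Apply Proposition~\ref{prop:track}(ii) with $M=c\rho$, taking $c$, $U$ and $\eps$ small and $K$ large. It gives a stage $n$ with $\lambda_n=O(\rho)$ at which, with probability tending to $1$, the point $y(n)/\rho$ lies in a fixed compact set of such points. Cover this set by finitely many neighborhoods from the induction hypothesis. This completes the induction.

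Finally, $\Xi(1,\rho)\to0$ as $\rho\to\infty$, by \eqref{S} and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Restart the process from an arbitrary deterministic state at a large stage $t_0$. We show that $\P(\conv)\ge p$, where $p>0$ depends neither on that state nor on $t_0$. By the Markov property, the original process then has $\P(\conv\mid\F_t)\ge p$ for all large $t$, and L\'evy's zero--one law gives $\P(\conv)=1$.

Below, $C$ denotes constants that depend only on the game. We write $\avg_n$ for the average over $t_0+2\le t\le n$ with weights $\gamma_t$, and set $\mu_n=\avg_nx(t)[\,\cdot\,]$. By \eqref{C} and compactness, there is $\delta>0$ such that
\[
\textstyle\sum_i|\Reg_i(\mu)|+\mu(\pures\setminus\pures^\infty)+\mu(\term)\ge\delta\quad\text{for all }\mu .
\]
Since $\mu_n(\pures\setminus\pures^\infty)\to0$ almost surely by Proposition~\ref{prop:rate}, we get
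\begin{equation}
\label{eq:delta}
\delta\le\textstyle\sum_i\E|\Reg_i(\mu_n)|+\avg_n\E\,x(t)[\term]+o(1).
\end{equation}
We bound both terms using the Fisher information $I_t$ of the scores, which is defined before Proposition~\ref{prop:info}.

\emph{Step 1: regret.}
The function $F_i(y_i)=\log\sum_ae^{y_{ia}}$ is convex with gradient $\Lambda_i$. Hence
\[
F_i(y_i(t+1))-F_i(y_i(t))=\gamma_t\langle\hat v_i(t),x_i(t)\rangle+\gamma_tB_i(t),
\]
where $0\le B_i(t)\le|\hat v_i(t)|\,|x_i(t+1)-x_i(t)|$. As $F_i$ is within $\log d$ of the largest score, summing gives
\[
\max_a\avg_n\bigl[\hat v_{ia}(t)-\langle\hat v_i(t),x_i(t)\rangle\bigr]=\avg_nB_i(t)+o(1)\quad\text{in }L^1 .
\]
On the left, replace $\hat v_i(t)$ by its conditional mean $v_i(x^i(t))$. The resulting martingale terms have $L^2$ norm $O(\theta_n^{-1}(\sum_{t\le n}\gamma_t^2)^{1/2})=o(1)$. Then replace $x^i(t)$ by $x(t)$, at a cost of at most $C\avg_n|x(t+1)-x(t)|$. This yields
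\[
\E|\Reg_i(\mu_n)|\le C\textstyle\sum_j\avg_n\E\bigl[(1+|\hat v_j(t)|)\,|x_j(t+1)-x_j(t)|\bigr]+o(1).
\]
Bound the quantity in brackets by the sum of its values over all possible sampled profiles. In each term, condition on $\xi_j(t)$, which is independent of $y_j(t)$. Then use either the $1$-Lipschitz continuity of $\Lambda_j$ or \eqref{eq:shift} with $G=1$. We obtain
\begin{equation}
\label{eq:regret}
\textstyle\sum_i\E|\Reg_i(\mu_n)|\le C\avg_n\bigl(\varsigma^2\gamma_t\min\{1,\sqrt{I_t}\}\bigr)+o(1).
\end{equation}

\emph{Step 2: visits to $\term$.}
Let $b_t=1+\varsigma^2\gamma_t$. Take the sets of linear forms $\forms_s$ and the constant $H_0$ from Proposition~\ref{prop:deep}, and fix $H\ge H_0$ with $de^{-H}\le\delta/4$. Call $y(t)$ \emph{deep} if, for some $s\in\term$, all gaps of $s$ and all $|\ell|$ with $\ell\in\forms_s$ are at least $Hb_t$ at $y(t)$. By that proposition, it suffices to find one stage at which $y(t)$ is deep with probability bounded below.

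Suppose that every gap of every profile, and every form in every $\forms_s$, exceeds $Hb_t$ in absolute value at $y(t)$. Then either $y(t)$ is deep, or its leader is outside $\term$ and $x(t)[\term]\le de^{-H}$. By \eqref{eq:slabt},
\[
\E\,x(t)[\term]\le\P(y(t)\text{ is deep})+\delta/4+CHb_t\sqrt{I_t}.
\]
Together with \eqref{eq:delta} and \eqref{eq:regret}, this gives
\begin{equation}
\label{eq:final}
\avg_n\P(y(t)\text{ is deep})\ge3\delta/4-CH\avg_n\bigl(b_t\sqrt{I_t}\bigr)-o(1).
\end{equation}

\emph{Step 3: cases \textup{(a)} and \textup{(b)}.}
Let $\mathcal I=\liminf_n\avg_n[(1+\gamma_t)^2I_t]$. The ratio $b_t/(1+\gamma_t)$ is at most $\varsigma^2$, and it tends to $1$ if $\beta>0$. By Jensen's inequality, $\liminf_n\avg_n(b_t\sqrt{I_t})$ is at most $\varsigma^2\sqrt{\mathcal I}$, and at most $\sqrt{\mathcal I}$ if $\beta>0$.

In case (b), Proposition~\ref{prop:info} gives $\mathcal I=0$. In case (a), take $\sigma_0\ge1$. Then $\varsigma^2\le(d+2)\sigma^2$, so $H$ can be chosen to depend only on the game. Proposition~\ref{prop:info} bounds the lower limit by $C\sigma^{-2}$ if $\beta<1/2$, and by $C(\sigma^{-4}+(\gamma\sigma)^{-1})$ if $\beta=1/2$. Choose $\sigma_0$ large. In both cases, \eqref{eq:final} then shows that some $y(t)$ is deep with probability at least $\delta/2$.

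\emph{Step 4: case \textup{(c)}.}
Choose $\gamma_0$ so that the right side of \eqref{eq:regret} is at most $\delta/2+o(1)$. By \eqref{eq:delta}, some stage has $\E\,x(t)[\term]\ge\delta/4$. So, with $\delta'=\delta/(8|\pures|)$, there is $s\in\term$ such that $x(t)[\{s\}]\ge\delta'$ with probability at least $\delta'$. On this event all gaps of $s$ are at least $\log\delta'$.

Here $b_t=b$ is constant. Choose a ball $\mathcal B\subseteq\R^d$ so large that, for every $y$, the slabs $\{h:|\ell(y+h)|<Hb\}$ with $\ell\in\forms_s$ cover at most half of it. Center it so that all gaps of $s$ are at least $Hb-\log\delta'$ on $\mathcal B$. On the event above, $y(t)+h$ is then deep for at least half of the $h\in\mathcal B$. By \eqref{H3}, the conditional density of $y(t+1)-y(t)$ has a positive lower bound on $\mathcal B$ that does not depend on $t$ or $y(t)$. Hence $y(t+1)$ is deep with probability bounded below.
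\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Each $u_i$ is nonzero, is odd in $s_i$, and has the sign of $s_1s_2s_3$. This gives the first assertion. Let $w_i=(y_{i,+1}-y_{i,-1})/2$, so that the mean action of player $i$ is $m_i=\tanh w_i$. In both protocols, $w(t+1)-w(t)$ has conditional second moment $O(\gamma_t^2)$ and conditional mean $\gamma_tf(w(t))+O(\gamma_t^2)$, where
\[
f(w)=\bigl(m_2(2m_3+1),\ m_1(2m_3-1),\ m_1m_2\bigr).
\]
With $\psi=\log\cosh$, set
\[
G_1=\psi(w_1)-2\psi(w_3)-w_3,\qquad G_2=\psi(w_2)-2\psi(w_3)+w_3 .
\]
These functions have bounded first and second derivatives, and $\langle\nabla G_k,f\rangle=0$. So $G_k(w(t+1))-G_k(w(t))$ is a martingale difference of variance $O(\gamma_t^2)$ plus a term of mean absolute value $O(\gamma_t^2)$.

If $G_1=G_2=0$, then $|w_3|\le2\psi(w_3)\le w_3^2$. In the cube $\|w\|_\infty\le1/2$ this forces $w_3=0$, and then $w=0$. Hence there is $\eps>0$ with $\max_k|G_k|>2\eps$ on the shell $1/4\le\|w\|_\infty\le1/2$.

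Take $t_0$ so large that $\sum_{t\ge t_0}\gamma_t^2$ is small. By the inequalities of Doob and Markov, the following holds with conditional probability at least $1/2$, whatever $w(t_0)$ is: both $G_k$ stay forever within $\eps$ of their values at $t_0$, and no later increment of $w$ exceeds $1/4$ in norm. By \eqref{H3}, with positive probability $\|w(t_0)\|_\infty<1/4$ and $\max_k|G_k(w(t_0))|<\eps$. When both events occur, $w$ can neither enter the shell nor jump over it. Then $x_{ia}(t)\ge1/(1+e^{1/2})>1/3$ for all $t\ge t_0$.
\end{proof}

%======================================================================
\section{Conclusions}
\label{sec:conclusion}

In games satisfying \eqref{C}, hedge need not start near an equilibrium in order to converge to one exponentially fast. With enough Gaussian noise, the step-size $\gamma t^{-\beta}$ gives almost sure convergence in all these games exactly when $\beta\le1/2$.

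Three questions remain open. For simultaneous updates with weak noise, our almost sure result covers only small constant steps, and we do not know whether $\sigma_0$ can be dispensed with when $0<\beta\le1/2$. Our entropy estimate uses the independence of the noise from the scores, so it does not cover bandit feedback. Finally, the rate \eqref{eq:rate} is asymptotic, and we have no bound on the time spent before play reaches the basin of its limit.

%======================================================================
\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\section{Auxiliary results}
\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
If $\eq$ is globally strict, its defining inequality at a pure profile $s\ne\eq$ gives $\sum_i[u_i(\eq_i;s_{-i})-u_i(s)]>0$. So the only CCE is the point mass at $\eq\in\term$. If $\pures^\infty=\{s\}$, then $s$ is a strict equilibrium, because a best reply to $s_{-i}$ is never removed. In an ordinal potential game without ties, the potential increases strictly along arrows, so $\term=\pures$.
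\end{proof}

The next two propositions assume \eqref{S}, \eqref{H1} and \eqref{H2}.

\begin{proposition}
\label{prop:rate}
Almost surely, $x(t)[\pures^\infty]\to1$, and \eqref{eq:rate} holds if $x(t)$ converges to a strict equilibrium $\eq$.
\end{proposition}

\begin{proof}
The argument is standard; compare \cite{CHM17}. The differences $\hat v_i(t)-v_i(x^i(t))$ are martingale differences with bounded second moments. By \eqref{S}, the martingale convergence theorem and Kronecker's lemma,
\[
y_i(t+1)=\textstyle\sum_{k\le t}\gamma_kv_i(x^i(k))+o(\theta_t)\quad\text{almost surely.}
\]
Let $a$ be dominated by $p$ in some round of elimination, and suppose that the actions removed earlier have vanishing probability. Then $y_{ia}-\langle p,y_i\rangle\to-\infty$, so $x_{ia}\to0$. This proves the first claim by induction. If $x(t)\to\eq$, then $z_e(y(t))/\theta_t\to|g_e|$ for every deviation at $\eq$. The second claim follows, since $\|x(t)-\eq\|$ is then within constant factors of $\max_e\exp(-z_e(y(t)))$.
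\end{proof}

We now follow the process from a state $y(t)=y$, conditionally on $\F_t$. Write $\Xi=\Xi(t,M)$, and for $k\ge t$ let
\[
W(k)=\sum_{j=t}^{k-1}\gamma_j\xi(j),\qquad V_k=\varsigma^2\sum_{j=t}^{k-1}\gamma_j^2 .
\]
The definition of $\Xi$ gives
\begin{equation}
\label{eq:small}
\gamma_k\le\sqrt{V_{k+1}}\le\sqrt\Xi\,(M+\lambda_k).
\end{equation}
Chow's inequality \cite{Cho60} states that $\P(\sup_kc_kX_k>1)\le\sum_kc_{k+1}\E[X_{k+1}-X_k]$ for a nonnegative submartingale $X$ starting at $0$ and positive nonincreasing constants $c_k$. Applied to $|W|^2$, it yields
\begin{equation}
\label{eq:chow}
\P\bigl(|W(k)|>\eta(M+\lambda_k)\text{ for some }k\bigr)\le\Xi/\eta^2 .
\end{equation}

Given deterministic levels $\phi_k>0$, call stage $k$ a \emph{slip} if, in some draw of that stage, a player picks an action whose score is at least $\phi_k$ below that player's top score. Let $Q$ be the sum of $\gamma_k$ over all slips. Then $\E Q\le Nd\sum_k\gamma_ke^{-\phi_k}$. If $\Xi\le1$, then $M+\lambda_{k+1}\le2(M+\lambda_k)$, and comparison with an integral gives
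\begin{equation}
\label{eq:slips}
\textstyle\sum_k\gamma_ke^{-g(M+\lambda_k)/2}\le(4/g)\,e^{-gM/4}.
\end{equation}
As long as all draws outside slips equal $s$, we have
\begin{equation}
\label{eq:line}
|y(k)-y-\lambda_kv(s)-W(k)|\le LQ .
\end{equation}
The inductions below run over successive updates. Each gap involves the scores of one player $j$, and the draws of stage $k$ use $y_j(k)$ or $y_j(k+1)$. Our levels $\phi_k$ work for both, so the arguments cover both protocols.

\begin{proposition}
\label{prop:track}
Each conclusion below holds with probability tending to $1$ as $\Xi(t,M)\to0$, at a speed that depends only on the game, $K$ and $\eps$.
\begin{enumerate}
\item[(i)] If $s$ is a strict equilibrium whose gaps at $y$ are at least $M$, then $x(k)\to s$.
\item[(ii)] Let $K\ge1$ and $0<\eps\le1/(24L)$. Let $e$ be a deviation at $s$ with $g_e>0$ and $\tau:=z_e(y)/g_e\in(0,KM]$. Suppose that the other gaps of $s$ are at least $M$, both at $y$ and at $\pi_e(y)$. Let $n$ be the first stage with $\lambda_n\ge\tau+\eps M$. Then $\lambda_n\le(K+1)M$, $|y(n)-\pi_e(y)|\le6L\eps M$, and all gaps of $s^e$ at $y(n)$ are at least $g\eps M/2$.
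\end{enumerate}
\end{proposition}

\begin{proof}
Note that $M\ge1/\Xi\to\infty$.

(i) Take $\phi_k=g(M+\lambda_k)/2$. By \eqref{eq:chow} and \eqref{eq:slips}, with probability tending to $1$ we have $Q\le1$ and $|W(k)|\le g(M+\lambda_k)/8$ for all $k$. On this event, \eqref{eq:line} implies that every gap satisfies
\begin{equation}
\label{eq:grow}
z_e(y(k))\ge M+g\lambda_k-g(M+\lambda_k)/4-2L\ge g(M+\lambda_k)/2 .
\end{equation}
So the next draw is $s$ unless it occurs in a slip. By induction \eqref{eq:grow} holds forever, and $x(k)\to s$.

(ii) Let $i$ be the deviating player, and put $\eta=g\eps/8$. For small $\Xi$ we have $L\le\eta M$, and $\gamma_k\le\eta M$ for $k<n$ by \eqref{eq:small}. In particular $\lambda_n\le\tau+2\eps M\le(K+1)M$. Count slips in the stages $k<n$ with $\phi_k=\eta M$. Then $\E Q\le Nd(K+1)Me^{-\eta M}\to0$. So, with probability tending to $1$, we have $Q\le1$ and $|W(k)|\le\eta M$ for $k\le n$. On this event we show by induction that $\Delta(k)=y(k)-y-\lambda_kv(s)$ satisfies
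\[
|\Delta_i(k)|\le2\eta M,\qquad|\Delta(k)|\le4L\eps M\qquad(k\le n).
\]

While these bounds hold, every gap other than $z_e$ is at least $M-4L\eps M-8L\eps M\ge M/2$. So the opponents of $i$ draw $s_{-i}$ outside slips. As $v_i$ depends only on their actions, the first bound persists. In stages with $\lambda_{k+1}\le\tau-\eps M$, the gap $z_e$ is at least $g\eps M-4\eta M\ge\eta M$, so player $i$ also draws $s_i$ outside slips. The remaining stages have total step-size at most $2\eps M+2\eta M\le3\eps M$. Hence $|\Delta|\le2\eta M+3L\eps M$, and the second bound persists.

At stage $n$ we obtain $|y(n)-\pi_e(y)|\le4L\eps M+2L\eps M$ and $-z_e(y(n))\ge g\eps M-4\eta M=g\eps M/2$. Every gap of $s^e$ other than $-z_e$ has the form $z_{e'}$ or $z_{e'}-z_e$ with $e'\ne e$, and so is at least $M/2$.
\end{proof}

For $s\in\term$, we define a finite set $\forms_s$ of nonzero linear forms by backward induction along the arrows. It consists of the nonzero forms $\ell\circ\pi_e$, where $e$ is a deviation at $s$ with $g_e>0$, and $\ell$ is a gap of $s$ or an element of $\forms_{s^e}$. Thus $\forms_s$ is empty at a strict equilibrium. Every form in $\forms_s$ vanishes at $v(s)$, and $\ell\circ\pi_e=0$ only if $\ell$ is a multiple of $z_e$. Let $D_s(y)$ be the minimum of the gaps of $s$ at $y$ and of the numbers $|\ell(y)|$, $\ell\in\forms_s$. Recall that $b_t=1+\varsigma^2\gamma_t$.

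\begin{proposition}
\label{prop:deep}
Assume \eqref{H3} and $\gamma_t=\gamma t^{-\beta}$ with $\beta\le1/2$. There is $H_0$, depending only on the game and on an upper bound for $\varsigma/\sigma$, such that the following holds for all $t$ beyond a deterministic stage. If $D_s(y(t))\ge H_0b_t$ for some $s\in\term$, then $\P(\conv\mid\F_t)\ge4^{-|\pures|}$.
\end{proposition}

\begin{proof}
The positive constants $c,C,K$ have the same dependence as $H_0$, and may change from line to line.

\emph{Step 1: the step-sizes.}
For each $H\ge2$, all large $t$, and all $M\ge Hb_t$, we claim that
\begin{equation}
\label{eq:steps}
\Xi(t,M)\le10/H,\qquad b_k\le2q_k/H\quad(k\ge t),\qquad\text{where }q_k=M+\sqrt{V_k}.
\end{equation}
For $k\le t+\sqrt t$ we have $\gamma_k\le2\gamma_t$, so $\gamma_k\le b_k\le2M/H\le M$. These stages contribute at most $(8M/H)\sum_k\gamma_k/(M+\lambda_{k+1})^2\le8/H$ to $\Xi$. For $k>t+\sqrt t$ we have $\lambda_k\ge c_\beta(k-t)\gamma_k$ and $V_k\ge c_\beta(k-t)\gamma_k^2$, where $c_\beta>0$ depends only on $\beta$. For large $t$, these stages therefore contribute at most $1/H$ to $\Xi$ and satisfy $\varsigma^2\gamma_k\le\sqrt{V_k}/H$. Since $M\ge H$, this proves \eqref{eq:steps}.

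\emph{Step 2: approaching a switch.}
Let $s\in\term$ not be an equilibrium, and let $D_s(y)\ge M=Hb_t$ with $H$ and $t$ large. Put $\tau(y)=\min_{g_e>0}z_e(y)/g_e$. We find a stage $n$ such that, with probability at least $1/2$,
\begin{equation}
\label{eq:approach}
D_s(y(n))\ge cq_n,\qquad\tau(y(n))\le Cq_n .
\end{equation}
Write $\tau=\tau(y)$ and $A=64/g$. Let $n\ge t$ be the first stage with $\lambda_n+Aq_n\ge\tau$. If $n=t$, then \eqref{eq:approach} already holds. Otherwise, \eqref{eq:steps} bounds the last increments of $\lambda$ and $q$ by $2q_{n-1}/H$, so
\[
Aq_n/2\le\tau-\lambda_n\le Aq_n .
\]
Count slips in the stages $k<n$ with $\phi_k=(g/2)\min\{M+\lambda_k,\ \tau-\lambda_{k+1}\}$. Since $\gamma_k\le q_n\le\tau-\lambda_{k+1}$, comparison with an integral gives
\[
\textstyle\sum_{k<n}\gamma_ke^{-g(\tau-\lambda_{k+1})/2}\le\sum_{k<n}\gamma_ke^{-g(\tau-\lambda_k)/4}\le(4/g)\,e^{-gM/4}.
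\]
Combine this with \eqref{eq:slips}, \eqref{eq:chow} and Doob's inequality. With probability at least $3/4$, we have $Q\le1$ and
\[
|W(k)|\le\min\{g(M+\lambda_k)/8,\ 4\sqrt{V_n}\}\qquad(k\le n).
\]

At a further cost of $1/4$ in probability, we also have $|\ell(y+W(n))|\ge cq_n$ for all $\ell\in\forms_s$. If $8|\ell|\sqrt{V_n}\le M$, this follows from $|\ell(y)|\ge M$ and $|W(n)|\le4\sqrt{V_n}$. If not, then $q_n\le C\sqrt{V_n}$, and $\ell(W(n))$ has an independent Gaussian summand of standard deviation $|\ell|\sigma\sqrt{V_n}/\varsigma$. The probability of failure is then as small as we wish once $c$ is small.

On these events, argue by induction from \eqref{eq:line}. The gaps with $g_e<0$ satisfy \eqref{eq:grow}, and those with $g_e>0$ satisfy
\[
z_e(y(k))\ge g(\tau-\lambda_k)-8q_n-2L\ge g(\tau-\lambda_k)/2 .
\]
So all draws outside slips equal $s$, and these bounds hold up to stage $n$. By \eqref{eq:small}, $q_n\le2(M+\lambda_n)$, so all gaps at $y(n)$ are at least $cq_n$. For $\ell\in\forms_s$ we have $\ell(v(s))=0$, so $\ell(y(n))$ differs from $\ell(y+W(n))$ by at most $|\ell|L$. This is negligible for large $H$. Finally, $\tau(y(n))\le\tau-\lambda_n+(8q_n+2L)/g\le2Aq_n$. This proves \eqref{eq:approach}.

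\emph{Step 3: making the switch.}
Restart at stage $n$ with $M'=cq_n$. By \eqref{eq:steps}, $M'\ge cHb_n$ and hence $\Xi(n,M')\le C/H$. Also $\tau(y(n))\le KM'$. Let $e$ attain the minimum in $\tau(y(n))$, and let $w=\pi_e(y(n))$. The other gaps of $s$ are nonnegative at $w$. They are values at $y(n)$ of forms in $\forms_s$, so they are at least $M'$. Thus Proposition~\ref{prop:track}(ii) applies. Fix a small $\eps$. For large $H$, its conclusion holds at a stage $n'$ with probability at least $1/2$.

A form $\ell\in\forms_{s^e}$ is either a nonzero multiple of $z_e$ or satisfies $|\ell(w)|\ge M'$. In both cases $|\ell(y(n'))|\ge cM'$, provided $\eps$ was chosen with $6L\eps|\ell|\le1/2$. The step-sizes between $n$ and $n'$ sum to at most $(K+1)M'$, so \eqref{eq:small} and \eqref{eq:steps} give $b_{n'}\le CM'/H$. Therefore $D_{s^e}(y(n'))\ge cHb_{n'}$.

We have moved along one arrow with probability at least $1/4$, while $H$ has decreased by at most a constant factor. After fewer than $|\pures|$ such moves we are at a strict equilibrium. If $H_0$ is large, Proposition~\ref{prop:track}(i) then gives convergence with probability at least $1/2$.
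\end{proof}

It remains to bound the Fisher information. For a random vector $Y$ with density $f$ on $\R^d$, let
\[
\mathsf h(Y)=-\int f\log f,\qquad I^i(Y)=\int|\nabla_{y_i}f|^2/f .
\]
We use $I^i$ only when $Y_i$ has an independent Gaussian summand, so that $f$ is smooth in $y_i$ and $I^i(Y)<\infty$. For a bounded field $\Phi\colon\R^d\to\R^{\pures_i}$ that is Lipschitz in $y_i$, integration by parts and the Cauchy--Schwarz inequality give
\[
|\E\operatorname{div}_{y_i}\Phi(Y)|\le\bigl(\E|\Phi(Y)|^2\,I^i(Y)\bigr)^{1/2}.
\]
Apply this to $\Phi=G(y_{-i})\Lambda_i(y_i+h)$, where $G\ge0$ is bounded. We have $|\Lambda_i|\le1$. The Jacobian of $\Lambda_i$ is positive semidefinite, so its norm is at most $\operatorname{div}\Lambda_i$. Integrating along the segment from $h$ to $h'$ yields
\begin{equation}
\label{eq:shift}
\E\bigl[G\,|\Lambda_i(Y_i+h')-\Lambda_i(Y_i+h)|\bigr]\le|h'-h|\,\bigl(\E G^2\;I^i(Y)\bigr)^{1/2}.
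\end{equation}
Next, let $\ell$ be a linear form whose $i$-th block $\ell_i$ is nonzero. Taking for $\Phi$ the vector $\ell_i$ times the truncation of $\ell(y)+r$ to $[-M,M]$, we get
\begin{equation}
\label{eq:slab}
\P(|\ell(Y)+r|\le M)\le M\sqrt{I^i(Y)}/|\ell_i|\qquad(r\in\R).
\end{equation}

Assume \eqref{H3}, and start the process from a deterministic state at stage $t_0$. For $t\ge t_0+2$, let $Y^{t,i}$ be the vector of all scores just after the update of player $i$ in stage $t-1$. Its $i$-th block is $y_i(t)$, and in the simultaneous protocol it equals $y(t)$. Define $I_t=\sum_iI^i(Y^{t,i})$. The difference $y(t)-Y^{t,i}$ is the sum of a vector with at most $|\pures|^N$ possible values and a noise term independent of $Y^{t,i}$. So \eqref{eq:slab} and a union bound give, for every nonzero linear form $\ell$,
\begin{equation}
\label{eq:slabt}
\P(|\ell(y(t))|\le M)\le|\pures|^NM\sqrt{I_t}\,/\max_i|\ell_i| .
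\end{equation}

\begin{proposition}
\label{prop:info}
Let $\gamma_t=\gamma t^{-\beta}$ with $\beta\le1/2$. Put $\chi=1$ in the simultaneous protocol and $\chi=0$ in the sequential one. Then, with $C$ depending only on the game,
\[
\liminf_n\avg_n\bigl[(1+\gamma_t)^2I_t\bigr]\le C\chi\sigma^{-8}+C(\gamma\sigma)^{-2}\,\mathbf 1\{\beta=1/2\}.
\]
\end{proposition}

\begin{proof}
Set $\tilde I_t=(1+\gamma_t)^2I_t$ and $\omega_t=\gamma_t^2/(1+\gamma_t)^2$. We first show that
\begin{equation}
\label{eq:entropy}
\mathsf h(y(t+1))-\mathsf h(y(t))\ge\tfrac12\sigma^2\gamma_t^2I_{t+1}-C\chi\,\omega_t\tilde I_t^{3/4}.
\end{equation}
After the first stage all score vectors have bounded densities and finite second moments, so their entropies are finite.

\emph{Step 1: the noise.}
Adding an independent vector cannot decrease entropy, which takes care of $\zeta$. For $Y$ with a finite second moment and an independent standard Gaussian $Z$, de Bruijn's identity states that $\frac{d}{dr}\mathsf h(Y+\sqrt rZ)=\frac12\sum_iI^i(Y+\sqrt rZ)$, and the right side is nonincreasing in $r$ \cite{Sta59,Bar86}. Hence
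\[
\mathsf h(Y+\sqrt rZ)-\mathsf h(Y)\ge\tfrac r2\textstyle\sum_iI^i(Y+\sqrt rZ).
\]
If $Z$ is added to block $i$ only, conditioning on the other blocks gives the same bound with $I^i$ alone. In either protocol, the noise of stage $t$ thus contributes at least the first term on the right of \eqref{eq:entropy}.

\emph{Step 2: the payoffs.}
Consider a simultaneous update. Let $Y=y(t)$ have density $f$, and write $p_s(y)=\prod_i\Lambda_{is_i}(y_i)$. Then $Y'=Y+\gamma_tv(s(t))$ has density $f'(y)=\sum_s(p_sf)(y-\gamma_tv(s))$. Put $J(y)=\sum_sp_s(y-\gamma_tv(s))$. By the convexity of $r\log r$,
\[
f'(y)\log\bigl(f'(y)/J(y)\bigr)\le\textstyle\sum_s(p_sf\log f)(y-\gamma_tv(s)).
\]
Integrating, and using $\log J\le J-1$, gives $\mathsf h(Y')\ge\mathsf h(Y)-\E[J(Y')-1]$. Now expand
\[
J(y)=\sum_s\prod_i\bigl[\Lambda_{is_i}(y_i)+\delta_i(s,y)\bigr],\qquad
\delta_i(s,y)=\Lambda_{is_i}(y_i-\gamma_tv_i(s))-\Lambda_{is_i}(y_i).
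\]
The terms with no factor $\delta_i$ sum to $1$. Those whose only such factor is $\delta_i$ vanish on summing over $s_i$, because $v_i(s)$ does not depend on $s_i$. All factors have absolute value at most $1$, so
\[
J(y)-1\le2^N\textstyle\sum_s\sum_{i\ne j}|\delta_i(s,y)|\,|\delta_j(s,y)|.
\]
If only one player updates, the same computation gives $J=1$. This proves \eqref{eq:entropy} for the sequential protocol.

In the simultaneous protocol, bound the value of each product at $Y'$ by the sum of its values at the points $Y+\gamma_tv(s')$, $s'\in\pures$. At such a point, $G=|\delta_j|$ is a function of $Y_j$ with $G\le L\min\{1,\gamma_t\}$. By \eqref{eq:shift} for player $j$, we have $\E G\le L\gamma_t\sqrt{I_t}$. Applying \eqref{eq:shift} again, for player $i$ and with this $G$, we find
\[
\E|\delta_i\delta_j|\le L\gamma_t\sqrt{I_t}\,\bigl(L^2\gamma_t\min\{1,\gamma_t\}\sqrt{I_t}\bigr)^{1/2}\le2L^2\omega_t\tilde I_t^{3/4}.
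\]
This completes the proof of \eqref{eq:entropy}.

\emph{Step 3: summation.}
For large $t$ we have $\gamma_t^2I_{t+1}\ge\frac12\omega_{t+1}\tilde I_{t+1}$. Young's inequality gives $C\tilde I^{3/4}\le\sigma^2\tilde I/8+C'\sigma^{-6}$. Moreover $\E|y(n+1)|^2=O(\theta_n^2)$, so the Gaussian maximum entropy bound gives $\mathsf h(y(n+1))\le d\log\theta_n+O(1)$. Summing \eqref{eq:entropy}, we obtain
\[
\frac{\sigma^2}8\sum_{t\le n}\omega_t\tilde I_t\le C'\chi\sigma^{-6}\sum_{t\le n}\omega_t+d\log\theta_n+O(1).
\]
If $\beta<1/2$, then $\sum_{t\le n}\omega_t$ grows like a positive power of $n$. If $\beta=1/2$, it is asymptotic to $\gamma^2\log n$, while $\log\theta_n\sim\frac12\log n$. So the upper limit of the $\omega$-weighted averages of $\tilde I_t$ satisfies the stated bound.

Finally, we change the weights. Let $r<\liminf_n\avg_n\tilde I_t$, so that the partial sums of $\gamma_t(\tilde I_t-r)$ are eventually nonnegative. The ratio $\omega_t/\gamma_t=\gamma_t/(1+\gamma_t)^2$ is eventually nonincreasing. Summation by parts then shows that the partial sums of $\omega_t(\tilde I_t-r)$ are bounded below. Since $\sum_t\omega_t=\infty$, the number $r$ is at most the upper limit just estimated.
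\end{proof}

\end{document}
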